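# Forgetting in Disjunctive Logic Programs: A Corrected Characterisation with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Forgetting an atom $a$ from a propositional disjunctive program yields those SE consequences of the program in which $a$ does not occur. The main theorem of Delgrande and Wang (2014) states that one round of inference on $a$ computes this result. That theorem is false as stated: a program with two rules refutes it. We show that the characterisation becomes true for every program once the program is closed under Wong's rule S-HYP together with the Contra axioms. The proof consists of two short lemmas about models. The first lemma also gives a one-round characterisation of quadratic size, provided that the output may use double negation. Some such change is necessary. If the output must be a disjunctive program over the remaining atoms, no bound on the number of input rules used per output rule suffices, and forgetting one atom can require exponentially many rules.

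## Introduction

To forget an atom is to remove it from a knowledge base while keeping everything that follows about the other atoms. For propositional clauses the method is classical: keep the clauses in which the atom is absent, and add all resolvents on it (Davis and Putnam 1960).

In answer set programming, the monotonic notion of consequence comes from SE models (Turner 2003), and Wong (2008) gave a sound and complete calculus for it. Delgrande and Wang (2014) define forgetting by means of this calculus. Their main result, Theorem 3 of that paper, is an analogue of the classical method in which Wong's rules WGPPE and S-HYP replace resolution. They infer that forgetting an atom enlarges a program at most quadratically. Their proof outline permutes the steps of a derivation, and shows one of thirteen cases. Both claims reappear in the abstract of (Delgrande and Wang 2015); the statement examined here is the 2014 one.

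Other approaches use a richer language. Wang et al. (2014) forget by projecting models in the logic of here-and-there, and uniform interpolation for that logic is treated constructively in (arXiv:2612.34236). Knorr and Alferes (2014) and Berthold et al. (2019) give syntactic operators that introduce double negation. These operators aim at a different property, strong persistence.

This paper does not prove the theorem of Delgrande and Wang as printed, because it is false (Example 1). I have not found the error reported elsewhere. We prove the following instead, for finite propositional programs.

- The formula holds for every disjunctive program $P$ if it is applied to a closure $P^*$ in place of $P$ (Theorem 2). The proof does not transform derivations.
- One round and quadratic size suffice if double negation is allowed in the output (Theorem 3, for programs in a simple normal form).
- The printed statement holds if $P$ is negation-free, or if $a$ shares no positive body with another atom (Corollary 1).
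- With disjunctive output over the remaining atoms, neither the single round nor the quadratic bound can be kept in general (Propositions 1 and 2).

The techniques have classical sources. Lemma 1 is the Davis–Putnam argument. Lemma 2 adapts the familiar minimal-model proof that hyper-resolution (Robinson 1965) is complete. Wong's completeness proof, as I recall it, also orders the inference steps, using resolution on a classical translation. Doubly negated rules of the shape used in Theorem 3 occur in the operator of Berthold et al. (2019).

## Answer Set Programming

Fix a finite alphabet $\mathcal A$ of atoms. A *rule* has the form
$$A \leftarrow B, {\sim}C,$$
where the *head* $A$, the *positive body* $B$ and the *negative body* $C$ are subsets of $\mathcal A$. We allow all three to be empty, since the inference rules below can produce that rule. A *program* is a set of rules. We write $\sigma(r)$ for the set of atoms in a rule $r$, and $X+a$ for $X\cup\{a\}$.

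### SE Models

A pair $(X,Y)$ of sets of atoms *violates* $A \leftarrow B,{\sim}C$ if
$$B\subseteq X,\qquad A\cap X=\emptyset,\qquad C\cap Y=\emptyset .$$
It is an *SE model* of $P$ if $X\subseteq Y$ and neither $(X,Y)$ nor $(Y,Y)$ violates a rule of $P$. This is the usual condition, $X\models P^Y$ and $Y\models P$, written out. We write $P\models_s r$ if every SE model of $P$ is an SE model of $\{r\}$.

Two observations will be used throughout.

**(V1)** $P\models_s r$ iff no SE model of $P$ violates $r$. This holds because $(Y,Y)$ is an SE model of $P$ whenever $(X,Y)$ is.

**(V2)** A pair that violates $r$ still does so when its second component shrinks. If $a\notin\sigma(r)$, then adding $a$ to either component, or removing it, does not affect whether $r$ is violated.

### SE Consequence

The relation $\vdash_s$ is generated by the following calculus.

- **Taut.** $x\leftarrow x$.
- **Contra.** $\leftarrow x,{\sim}x$.
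- **Nonmin.** From a rule, infer any rule obtained by enlarging its head and bodies.
- **WGPPE** (on $x$). From $A_1\leftarrow B_1,x,{\sim}C_1$ and $A_2;x\leftarrow B_2,{\sim}C_2$, infer $A_1;A_2\leftarrow B_1,B_2,{\sim}C_1,{\sim}C_2$.
- **S-HYP.** From a *main premise* $A\leftarrow x_1,\dots,x_n,{\sim}C$ and *side premises* $A_i\leftarrow B_i,{\sim}x_i,{\sim}C_i$ for $1\le i\le n$, infer
$$A_1;\dots;A_n\leftarrow B_1,\dots,B_n,{\sim}C_1,\dots,{\sim}C_n,{\sim}A,{\sim}C .$$

We write $P\leftrightarrow_s Q$ if each program derives all rules of the other.

**Theorem 1 (Wong 2008).** *$P\models_s r$ iff $P\vdash_s r$.*

Soundness is a direct check using (V1). Completeness is recovered in a few lines after Theorem 2, so the citation conceals no part of the argument.

## The Approach

### Formal Preliminaries

Following Delgrande and Wang, let
$$\mathit{Forget}(P,a)=\{\,r \mid P\vdash_s r,\ a\notin\sigma(r)\,\}.$$
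Let $P_{|\mathcal A\setminus\{a\}}$ be the set of rules of $P$ in which $a$ does not occur. Let $\mathit{ResLP}(P,a)$ consist of the conclusions of WGPPE on $a$ and the conclusions of S-HYP with $x_1=a$, where *all premises belong to $P$*. Their theorem is the following.

**Claim (Delgrande and Wang 2014, Theorem 3).** *If the rules of $P$ are satisfiable, non-tautologous and free of redundant occurrences of atoms, then*
$$\mathit{Forget}(P,a)\ \leftrightarrow_s\ P_{|\mathcal A\setminus\{a\}}\cup \mathit{ResLP}(P,a).$$

**Example 1 (the Claim is false).** Let
$$P=\{\,p\leftarrow{\sim}a.\quad \leftarrow a,b.\,\}.$$
The hypotheses hold, and both rules mention $a$. WGPPE on $a$ does not apply, since no head contains $a$. S-HYP does not apply either, since the main premise $\leftarrow a,b$ needs a side premise containing ${\sim}b$. The right-hand side of the Claim is therefore empty.

However, S-HYP with the side premises $p\leftarrow{\sim}a$ and $\leftarrow b,{\sim}b$ (a Contra axiom) derives $p\leftarrow b$. So $p\leftarrow b\in\mathit{Forget}(P,a)$. This rule does not follow from the empty program, as $(\{b\},\{b\})$ violates it.

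Admitting the axioms as premises is not enough to repair the Claim. Proposition 1 will show that inference must also be iterated.

### A Finite Characterisation of Forgetting

**Definition 1.** $P^*$ is the least program that contains $P$ and the Contra axioms, and is closed under S-HYP with main premise in $P$ and side premises in $P^*$.

**Definition 2.** For a program $Q$, $\mathit{Elim}(Q,a)$ is the set of rules $r$ with $a\notin\sigma(r)$ that either belong to $Q$ or are obtained from two rules of $Q$ by WGPPE on $a$.

The program $P^*$ is finite and does not depend on $a$. Atoms that do not occur in $P$ contribute only their Contra axioms to it, so the choice of alphabet is immaterial.

**Theorem 2.** *For every disjunctive program $P$ and every atom $a$,*
$$\mathit{Forget}(P,a)\ \leftrightarrow_s\ \mathit{Elim}(P^*,a).$$

The proof turns a countermodel for the right-hand side into a countermodel for $P$. The first lemma puts $a$ back, and the second shrinks the second component until the pair is an SE model.

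**Lemma 1.** *Suppose that $a\notin X\cup Y$ and that $(X,Y)$ violates no rule of $\mathit{Elim}(Q,a)$. Then for some $X'\in\{X,\,X+a\}$, the pair $(X',Y+a)$ violates no rule of $Q$.*

**Proof.** Otherwise $(X+a,Y+a)$ violates some $r_1\in Q$, and $(X,Y+a)$ violates some $r_2\in Q$. Both rules mention $a$, since a rule without $a$ would lie in $\mathit{Elim}(Q,a)$ and be violated by $(X,Y)$. By the definition of violation, $a$ can occur only in the positive body of $r_1$ and only in the head of $r_2$. Thus
$$r_1= A_1\leftarrow B_1,a,{\sim}C_1,\qquad r_2= A_2;a\leftarrow B_2,{\sim}C_2,$$
where $a\notin A_i\cup B_i\cup C_i$, $B_i\subseteq X$ and $A_i\cap X=C_i\cap Y=\emptyset$. Their WGPPE conclusion lies in $\mathit{Elim}(Q,a)$ and is violated by $(X,Y)$, a contradiction. $\Box$

**Lemma 2.** *If $(X,Y)$ violates no rule of $P^*$, then $(X,Z)$ is an SE model of $P$ for some $Z\subseteq Y$.*

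**Proof.** Take a minimal $Z\subseteq Y$ such that $(X,Z)$ violates no rule of $P^*$. The Contra axioms force $X\subseteq Z$. Since $P\subseteq P^*$, it remains to show that $(Z,Z)$ violates no rule of $P$.

By minimality, for each $x\in Z$ some $r_x\in P^*$ is violated by $(X,Z\setminus\{x\})$. As $(X,Z)$ does not violate it, this rule has the form
$$r_x=A_x\leftarrow B_x,{\sim}x,{\sim}C_x,\qquad B_x\subseteq X,\quad A_x\cap X=C_x\cap Z=\emptyset .$$
Suppose that $(Z,Z)$ violates a rule $r=A\leftarrow x_1,\dots,x_n,{\sim}C$ of $P$. Then every $x_i$ lies in $Z$, and $(A\cup C)\cap Z=\emptyset$. If $n=0$, then $(X,Z)$ violates $r$ itself. If $n>0$, then $(X,Z)$ violates the conclusion of S-HYP with main premise $r$ and side premises $r_{x_1},\dots,r_{x_n}$. In either case $(X,Z)$ violates a rule of $P^*$, a contradiction. $\Box$

**Proof of Theorem 2.** Let $R=\mathit{Elim}(P^*,a)$. Its rules are derived from $P$ and avoid $a$, so $R\subseteq\mathit{Forget}(P,a)$.

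Conversely, suppose that $a\notin\sigma(r)$ and $R\nvdash_s r$. By Theorem 1 and (V1), some SE model $(X,Y)$ of $R$ violates $r$. By (V2) we may take $a\notin Y$. Lemma 1 gives $X'\in\{X,X+a\}$ such that $(X',Y+a)$ violates no rule of $P^*$. Lemma 2 then gives an SE model $(X',Z)$ of $P$ with $Z\subseteq Y+a$. By (V2) this model violates $r$, so $r\notin\mathit{Forget}(P,a)$. $\Box$

The set $\mathit{Elim}(P^*,a)$ is contained in $(P^*)_{|\mathcal A\setminus\{a\}}\cup\mathit{ResLP}(P^*,a)$, and every rule of the latter set that avoids $a$ belongs to $\mathit{Forget}(P,a)$. Theorem 2 therefore gives the formula of the Claim with $P^*$ in place of $P$, once resolvents that still mention $a$ are discarded. No hypothesis on the rules of $P$ is needed.

**Example 2.** Let $P=\{\,a;p\leftarrow.\quad \leftarrow a,b.\quad q\leftarrow{\sim}b.\,\}$. S-HYP with main premise $\leftarrow a,b$ and side premises $\leftarrow a,{\sim}a$ and $q\leftarrow{\sim}b$ puts $q\leftarrow a$ in $P^*$. WGPPE on $a$ then puts $p;q\leftarrow$ in $\mathit{Elim}(P^*,a)$.

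**Remark (completeness in Theorem 1).** Suppose that $r=A\leftarrow B,{\sim}C$ is not derivable from $P$. Enlarge $A$ and $B$ to maximal sets $A'$ and $B'$ such that $A'\leftarrow B',{\sim}C$ is still not derivable. Taut and Nonmin give $A'\cap B'=\emptyset$. Also $A'\cup B'=\mathcal A$: a missing atom could be added to either side to give a derivable rule, and WGPPE would then remove it. So $(B',\mathcal A\setminus C)$ violates $r$ and, by Nonmin, violates no derivable rule. Lemma 2 and (V2) now give an SE model of $P$ that violates $r$.

### Computation of Forgetting

The closure $P^*$ can be avoided by allowing double negation in the output. A pair $(X,Y)$ violates the *extended rule* $A\leftarrow B,{\sim}C,{\sim}{\sim}D$ if it violates $A\leftarrow B,{\sim}C$ and $D\subseteq Y$. SE models and $\models_s$ are defined as before. This is the standard semantics of such rules.

Call $P$ *normalised* if no atom occurs twice in any of its rules. The hypotheses of the Claim imply this. Any program can be normalised without changing its SE models: delete each rule whose positive body meets its head or negative body, and delete from each head the atoms of the negative body.

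**Definition 3.** For normalised $P$, let $\mathit{Dn}(P,a)$ consist of the extended rules
$$A_2\leftarrow B_2,{\sim}C_2,{\sim}A_1,{\sim}C_1,{\sim}{\sim}B_1 \tag{1}$$
formed from rules $r_1,r_2\in P$, where $r_1$ is $A_1\leftarrow B_1,a,{\sim}C_1$, and $r_2$ is either $A_2;a\leftarrow B_2,{\sim}C_2$ or $A_2\leftarrow B_2,{\sim}a,{\sim}C_2$.

**Theorem 3.** *Let $P$ be normalised, and let $R=\mathit{Elim}(P,a)\cup\mathit{Dn}(P,a)$. The SE models of $R$ over $\mathcal A\setminus\{a\}$ are exactly the pairs obtained by deleting $a$ from the SE models of $P$. Consequently, $\mathit{Forget}(P,a)$ is the set of disjunctive rules $r$ such that $a\notin\sigma(r)$ and $R\models_s r$.*

**Proof.** Let $(X,Y)$ be an SE model of $P$. By soundness it violates no rule of $\mathit{Elim}(P,a)$. Suppose that it violates (1). Since $(Y,Y)$ does not violate $r_1$, we get $a\notin Y$. But then $(X,Y)$ violates $r_2$, which is impossible. The same reasoning applies to the SE model $(Y,Y)$. So $(X,Y)$ is an SE model of $R$, and it remains one when $a$ is deleted.

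Conversely, let $(X,Y)$ be an SE model of $R$ with $a\notin Y$. If $(Y+a,Y+a)$ violates no rule of $P$, then Lemma 1 gives an SE model $(X',Y+a)$ of $P$, as required.

Otherwise $(Y+a,Y+a)$ violates some $r_1\in P$. This rule is not in $R$, so it mentions $a$. Hence $r_1=A_1\leftarrow B_1,a,{\sim}C_1$, with $B_1\subseteq Y$ and $(A_1\cup C_1)\cap Y=\emptyset$. We show that $(X,Y)$ itself is an SE model of $P$. If $(X,Y)$ or $(Y,Y)$ violated some $r_2\in P$, then $r_2$ would contain $a$ in its head or negative body. The same pair would then violate rule (1) for $r_1$ and $r_2$, which belongs to $R$.

The last assertion follows from (V1), (V2) and Theorem 1. $\Box$

If $P$ has $m$ rules, then $R$ has at most $m^2$ rules, each no longer than two rules of $P$ together. For Example 1 we obtain $R=\{p\leftarrow{\sim}{\sim}b\}$.

**Corollary 1.** *The Claim holds as printed if (i) $P$ is negation-free, or (ii) no positive body in $P$ contains $a$ together with another atom.*

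**Proof.** In case (i), the right-hand side of the Claim is $\mathit{Elim}(P,a)$. If $X\subseteq Y$ and $(X,Y)$ violates no rule of $P$, then $(X,X)$ is an SE model of $P$. Using this fact in place of Lemma 2, the proof of Theorem 2 goes through with $P$ in place of $P^*$.

In case (ii), $B_1=\emptyset$ in (1), so the program $R$ of Theorem 3 is disjunctive. The rules (1) in which $r_2$ contains ${\sim}a$ are exactly the S-HYP conclusions in $\mathit{ResLP}(P,a)$. Each remaining rule (1) is redundant, because a pair with $X\subseteq Y$ that violates it also violates the WGPPE conclusion of $r_1$ and $r_2$. So $R$ has the same SE models as the right-hand side of the Claim, and Theorem 3 applies. $\Box$

### Limits of Disjunctive Characterisations

Theorem 2 gives up the single round, and Theorem 3 gives up disjunctive output. We now show that a concession of this kind is unavoidable. In both propositions, $\mathcal A$ is the set of atoms of the displayed program and $Y=\mathcal A\setminus\{a\}$.

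**Proposition 1.** *For $k\ge1$, let $P_k$ consist of the $k+2$ rules*
$$p\leftarrow{\sim}a.\qquad \leftarrow a,b_1.\qquad b_i\leftarrow b_{i+1}.\ \ (1\le i<k)\qquad q\leftarrow{\sim}b_k.$$
*The rule $p;q\leftarrow$ belongs to $\mathit{Forget}(P_k,a)$, but does not follow from $\bigcup_{P'\subsetneq P_k}\mathit{Forget}(P',a)$.*

**Proof.** An SE model of $P_k$ violating $p;q\leftarrow$ would have $a$ and $b_k$ in its second component, and hence also $b_1$. The constraint excludes this, which proves the first assertion.

The pair $(\emptyset,Y)$ violates $p;q\leftarrow$. It therefore suffices to show that it is an SE model of each $r\in\mathit{Forget}(P',a)$, for $P'\subsetneq P_k$. The pair $(Y,Y)$ is an SE model of $P_k$, so it does not violate $r$. If $(\emptyset,Y)$ violates $r$, then both bodies of $r$ are empty, and so every pair $(\emptyset,Z)$ violates $r$. This is impossible, because $P'$ has an SE model $(\emptyset,Z)$, where $Z$ is chosen according to a rule missing from $P'$:

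| Missing rule | $Z$ |
|---|---|
| $p\leftarrow{\sim}a$ | $Y$ |
| $\leftarrow a,b_1$ | $\mathcal A$ |
| $b_i\leftarrow b_{i+1}$ | $\{p,q,a,b_{i+1},\dots,b_k\}$ |
| $q\leftarrow{\sim}b_k$ | $\{p,q,a\}$ |

$\Box$

Thus no construction is correct if each of its outputs is a disjunctive rule inferred from a bounded number of input rules. In particular, one application of WGPPE or S-HYP to axioms and rules of $P_2$ uses at most three of its four rules. The Claim therefore remains false when axioms are admitted as premises. This also shows why permuting derivations cannot succeed: in $P_k$, the inferences on the atoms $b_i$ cannot all be postponed until $a$ has been eliminated.

**Proposition 2.** *For $n\ge1$, let $Q_n$ consist of the $n+2$ rules*
$$p\leftarrow{\sim}a.\qquad \leftarrow a,b_1,\dots,b_n.\qquad q_i\leftarrow{\sim}b_i.\ \ (1\le i\le n)$$
*Every disjunctive program $R$ over $\mathcal A\setminus\{a\}$ with $R\leftrightarrow_s\mathit{Forget}(Q_n,a)$ has at least $2^n$ rules.*

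**Proof.** For $I\subseteq\{1,\dots,n\}$, put $X_I=\{b_i,q_i\mid i\in I\}$. Apply S-HYP to the constraint, with side premises $p\leftarrow{\sim}a$, the rules $q_i\leftarrow{\sim}b_i$ for $i\notin I$, and the axioms $\leftarrow b_i,{\sim}b_i$ for $i\in I$. The conclusion has head $\{p\}\cup\{q_i\mid i\notin I\}$ and body $\{b_i\mid i\in I\}$, so $(X_I,Y)$ violates it.

Hence $(X_I,Y)$ is not an SE model of $R$. On the other hand, $(Y,Y)$ is an SE model of $Q_n$, and so of $R$. It follows that $(X_I,Y)$ violates some $s_I\in R$. This rule is negation-free, because $Y$ contains every atom of $R$.

Suppose that $s_I=s_J$ with $j\in J\setminus I$. The body of this rule lies in $X_I$, and its head avoids both $X_I$ and $q_j\in X_J$. It is therefore violated by $(X_I+q_j,\ \mathcal A\setminus\{b_j\})$. But this pair is an SE model of $Q_n$, contradicting $Q_n\models_s s_I$. So the $2^n$ rules $s_I$ are distinct. $\Box$

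Since $Q_n$ has size linear in $n$, no operator producing such programs $R$ has polynomially bounded output.

## Conclusion

The one-round characterisation of Delgrande and Wang is false in general, although it holds in the two cases of Corollary 1. It becomes correct for all disjunctive programs after closure under S-HYP with the Contra axioms, and its proof then reduces to two steps: restore the forgotten atom, and minimise the second component of the model. The closure can be exponentially large, as any disjunctive representation over the remaining atoms sometimes must be. When size matters, Theorem 3 provides a quadratic representation with double negation that has the same disjunctive consequences over those atoms.

## References

Berthold, M.; Gonçalves, R.; Knorr, M.; and Leite, J. 2019. A syntactic operator for forgetting that satisfies strong persistence. *Theory and Practice of Logic Programming* 19(5–6). arXiv:1907.12501.

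Davis, M., and Putnam, H. 1960. A computing procedure for quantification theory. *Journal of the ACM* 7(3):201–215.

Delgrande, J. P., and Wang, K. 2014. An approach to forgetting in disjunctive logic programs that preserves strong equivalence. arXiv:1404.7541.

Delgrande, J. P., and Wang, K. 2015. A syntax-independent approach to forgetting in disjunctive logic programs. In *Proceedings of AAAI 2015*.

*Interpolation in the Logic of Here and There.* 2026. Preprint, arXiv:2612.34236.

Knorr, M., and Alferes, J. J. 2014. Preserving strong equivalence while forgetting. In *Proceedings of JELIA 2014*, LNCS 8761, 412–425.

Robinson, J. A. 1965. Automatic deduction with hyper-resolution. *International Journal of Computer Mathematics* 1:227–234.

Turner, H. 2003. Strong equivalence made easy: Nested expressions and weight constraints. *Theory and Practice of Logic Programming* 3(4):609–622.

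Wang, Y.; Zhang, Y.; Zhou, Y.; and Zhang, M. 2014. Knowledge forgetting in answer set programming. *Journal of Artificial Intelligence Research* 50:31–70.

Wong, K.-S. 2008. Sound and complete inference rules for SE-consequence. *Journal of Artificial Intelligence Research* 31:205–216.
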